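# Multishift QR algorithms with a linear speed-up in the number of shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multishift QR algorithm of Bai and Demmel applies $l$ shifts per sweep, in the hope that about $l$ times fewer sweeps will be needed. Known global convergence theorems, including the one for the Wilkinson-like shifts of Aishima, Matsuo, Murota and Sugihara, give no such reduction. We propose two shift strategies that compute all eigenvalues of an $m\times m$ matrix in $O((m/l)\log(1/\varepsilon))$ sweeps, where $\varepsilon\le 1/m$ is the deflation tolerance. Arithmetic is exact, and eigenproblems of order at most $2l$ are solved directly. The first strategy is deterministic, uses aggressive early deflation, and covers every symmetric tridiagonal matrix when $l\ge64$. The second is randomized, and its bound holds in expectation. It covers Hessenberg matrices whose eigenvalues stay simple, with condition numbers at most $\kappa$, under relative perturbations of size $m\varepsilon$, provided $l\ge24\ln(m^2\kappa)$. For $\varepsilon\le 1/(10m^3)$ and deflation windows of order $O(l)$, the factor $m/l$ cannot be improved.

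*MSC:* 65F15

*Keywords:* Numerical linear algebra; Eigenvalue; Multishift QR algorithm; Aggressive early deflation

## 1. Introduction

Dense eigenvalue solvers reduce the input to Hessenberg form and then drive the subdiagonal to zero by QR sweeps. Since the work of Bai and Demmel [2], a sweep may carry many shifts. This idea and the aggressive early deflation of Braman, Byers and Mathias [6] underlie the nonsymmetric QR code of LAPACK. The $l$ shifts of a sweep can be pipelined on $l$ processors [11,13]. That pays only if the number of sweeps falls as $l$ grows, which is not obvious, because all $l$ shifts are chosen before the effect of any of them is seen. This paper asks whether such a reduction can be guaranteed.

We first fix notation and review what is known. Let $H=(h_{ij})$ be an $m\times m$ unreduced upper Hessenberg matrix. We write $T$ for $H$ when it is real symmetric tridiagonal. A *sweep* with shifts $s_1,\dots,s_l$ is

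$$p(x)=(x-s_1)\cdots(x-s_l),\qquad p(H)=QR,\qquad H'=Q^*HQ, \tag{1}$$

with $Q$ unitary and $R$ upper triangular. If $p(H)$ is singular, $Q$ is taken so that $H'$ is Hessenberg, as in bulge chasing. We number the subdiagonal from the bottom:

$$b_j=|h_{m-j+1,m-j}|,\qquad B_j=b_1\cdots b_j,\qquad B_0=1 .$$

Primes refer to $H'$. The lower right $w\times w$ submatrix is called the *window* of order $w$.

Table 1 lists global bounds on the number of iterations needed for the whole spectrum, when entries of modulus at most $\varepsilon\|H\|$ are deflated.

**Table 1.** Iterations for all eigenvalues. The last row requires well-conditioned eigenvalues and sufficiently large $l$.

| | Earlier results | This paper |
|---|---|---|
| Symmetric, one shift | $O(m\log(1/\varepsilon))$, Theorem 1 | |
| Symmetric, $l$ Wilkinson-like shifts | Convergence, Theorem 2 | $O((m/l)\log(1/\varepsilon))$ for $l\ge64$, with early deflation, Theorem 11 |
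| Hessenberg, $l$ shifts | $O(m\log(1/\varepsilon))$, Theorem 3 and [5] | $O((m/l)\log(1/\varepsilon))$ expected, Theorem 14 |

For a single shift, Wilkinson [15] proved global convergence, and Dekker and Traub [7] obtained a uniform rate. A convenient form is the following.

**Theorem 1** (Hoffmann–Parlett [9]). *A sweep on $T$ with the Wilkinson shift satisfies $B_1'B_2'\le B_1B_2/\sqrt2$.*

For $l$ shifts, Jiang [10] proved that the eigenvalues of the window of order $l$ lead to a deflation on symmetric matrices. A larger window was suggested by Watkins [14] and made into a concrete strategy in [1].

**Theorem 2** (Aishima–Matsuo–Murota–Sugihara [1]). *Let $l\le m-2$. Take as shifts the eigenvalues of the window of $T$ of order $l+1$, omitting the one farthest from the last diagonal entry. Then $B_{l+1}$ decreases monotonically to zero along the iteration.*

For nonsymmetric matrices the closest result is the following.

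**Theorem 3** (Banks–Garza-Vargas–Srivastava [4]). *For $l=2,4,8,\dots$ and $\kappa\ge1$ there is a strategy with $l$ shifts which, on any $H$ with eigenvector condition number at most $\kappa$, produces some $b_j\le\varepsilon\|H\|$ within $4\log_2(1/\varepsilon)$ iterations.*

An iteration in Theorem 3 costs $O(\log l)$ sweeps when $l=\Omega(\log\kappa\log\log\kappa)$. Kressner [12] derived improved convergence bounds for aggressive early deflation from its connection with Krylov subspaces. To our knowledge, no published worst-case bound on the total number of sweeps decreases with $l$.

Such a bound needs two ingredients. First, a sweep must reduce a product of subdiagonal entries by a factor exponentially small in $l$. In [4] this is achieved with a repeated shift. We achieve it with distinct eigenvalues of a window, by omitting $k$ of them instead of one. Second, the gain must survive deflation. A sweep might spend all its progress on making $b_1$ far smaller than the tolerance, and the surplus would be lost with a single eigenvalue. Our main point is to rule this out, so that each deflated eigenvalue costs only a fixed power of $\varepsilon$.

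The main results are Theorems 11 and 14. Theorem 16 is a lower bound that matches them up to the logarithm, for small $\varepsilon$. "Linear speed-up" means that the classical bound $O(m\log(1/\varepsilon))$ is divided by $l$. The results are theoretical: the constants are large, extremely so in Theorem 14, and rounding errors are not treated.

Throughout, $u_j$ is the $j$th unit vector counted from the bottom, $r_j=|u_j^{\mathrm T}Ru_j|$, and $\pi_j$ is the characteristic polynomial of the window of order $j$. For $j<m$, the row $u_1^{\mathrm T}\pi_j(H)$ is a multiple of $u_{j+1}^{\mathrm T}$ of norm $B_j$. Matrix norms are spectral norms.

## 2. Wilkinson-like multishifts from a larger window

Let $1\le k\le l$ and $w=l+k<m$. We may assume that the off-diagonal entries of $T$ are positive. Let $J$ be its window of order $w$, with eigenvalues $\lambda_1<\dots<\lambda_w$. For $j=0,\dots,k$ put

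$$A_j=\{j+1,\dots,j+l\},\qquad q_j(x)=\prod_{i\le j}(x-\lambda_i)\prod_{i>j+l}(\lambda_i-x),\qquad h_j=u_1^{\mathrm T}q_j(T)u_1 .$$

The strategy is

$$\text{choose } j \text{ maximizing } h_j,\text{ and use the shifts } \lambda_i,\ i\in A_j. \tag{2}$$

We write $h=\max_jh_j$.

Let $z_i$ and $y_i$ be the moduli of the bottom and top components of the unit eigenvector of $J$ for $\lambda_i$. We use two standard identities:

$$u_1^{\mathrm T}f(T)u_1=\sum_i z_i^2f(\lambda_i)\quad(\deg f\le 2w-1),\qquad z_iy_i\prod_{r\ne i}|\lambda_i-\lambda_r|=B_{w-1}. \tag{3}$$

The first is Gauss quadrature. The second follows by taking residues in the corner entry $B_{w-1}/\pi_w(x)$ of $(xI-J)^{-1}$. Note that $q_j(\lambda_i)>0$ for $i\in A_j$, and $q_j(\lambda_i)=0$ otherwise.

**Remark 4.** If $k=1$ and $\alpha$ is the last diagonal entry, then $h_0=\lambda_w-\alpha$ and $h_1=\alpha-\lambda_1$. Thus (2) becomes the strategy of Theorem 2, and for $l=k=1$ it becomes the Wilkinson shift. Given the $\lambda_i$ and $z_i$, all $h_j$ can be computed in $O(w^2)$ operations. □

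We now add deflation. The following conventions apply in Sections 4 and 5. The input, of order $m$, is scaled to have norm $1/4$, and

$$0<\varepsilon\le 1/m,\qquad \delta=\varepsilon/4,\qquad L=\ln(1/\delta).$$

Subdiagonal entries of modulus at most $\delta$ are set to zero initially and after every iteration, symmetrically in the symmetric case. An unreduced diagonal block is *large* if its order exceeds $w$. We iterate while a large block exists. Windows and the remaining small blocks are solved directly.

**Algorithm A** (one iteration on a large block $T$).

1. Diagonalize the window. The entry $b_w$ becomes a *spike* with entries $\pm b_wy_i$. Repeat the following operations as long as one applies.
   - If a spike entry has modulus at most $\delta$, set it to zero and remove its eigenvalue.
   - If two remaining eigenvalues differ by at most $\delta$, replace the one whose spike entry is smaller in modulus by the other. Rotate that spike entry to zero and remove the eigenvalue.
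2. Let $t$ be the number of eigenvalues removed. Place them at the bottom and restore the rest to an unreduced tridiagonal matrix $\tilde T$, acting only inside the window.
3. If $t<k$, perform one sweep on $\tilde T$ by the rule (2), with $k-t$ in place of $k$. The eigenvalues of the window of order $w-t$ are those that survived step 1.

The first operation in step 1 is aggressive early deflation [6]. The second is the usual treatment of close eigenvalues in divide and conquer [8].

Every deflation perturbs the matrix by at most $\delta$ and creates a new diagonal block. Hence the total backward error is at most $m\delta$, that is, $m\varepsilon$ relative to the input. All blocks therefore have norm at most $1/2$. In particular, subdiagonal entries and distances between eigenvalues are at most $1$.

## 3. Convergence theorem

In this section we analyze sweeps without deflation. The first lemma holds for every unreduced Hessenberg matrix and arbitrary shifts.

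**Lemma 5.** *Let $d\ge0$.*

(a) *If $K\ge l$ and $d+K<m$, then $b'_{d+1}\cdots b'_{d+K}\le r_{d+1}B_{d+K-l}/B_d$.*

(b) *If the last $d$ components of a vector $a$ vanish, then $r_{d+1}|u_{d+1}^{\mathrm T}a|\le\|p(H)a\|$.*

**Proof.** The subdiagonal of $H'R=RH$ gives $b_j'r_{j+1}=r_jb_j$. Hence

$$b'_{d+1}\cdots b'_{d+K}\,r_{d+K+1}=r_{d+1}b_{d+1}\cdots b_{d+K}.$$

For $j>l$, the column $p(H)u_j$ has an entry of modulus $b_{j-l}\cdots b_{j-1}$ in a row where all columns to its left vanish. So the first $m-l$ columns are independent, and $r_j\ge b_{j-l}\cdots b_{j-1}$. Taking $j=d+K+1$ proves (a). The left side of (b) is the modulus of a component of $Ra$, and $\|Ra\|=\|p(H)a\|$. □

We next bound $h$ from below. Put

$$\Delta=\lambda_w-\lambda_1,\qquad \theta_k=9(k+1)^2\,2^{-k/3}.$$

Note that $\theta_k\le2^{-k/12}$ for $k\ge64$.

**Lemma 6.** *We have $h\ge B_k$ and*

$$h^2\ge \frac{2\Delta\,B_kB_{w-1}}{\theta_kB_l}. \tag{4}$$

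**Proof.** There are weights $\omega_j>0$ with $\sum_j\omega_jq_j\equiv1$. This follows by induction on $k$ with $w$ fixed, starting from $k=0$, as in Neville's interpolation scheme. Indeed, $(\lambda_{j+l}-x)q_j$ and $(x-\lambda_{j+1})q_j$ are the polynomials numbered $j$ and $j+1$ for $k+1$, and their sum is a positive multiple of $q_j$.

Number the rows and columns of $J$ from the bottom. Since $\sum_j\omega_jq_j(J)=I$, some $P=q_j(J)$ has $P_{11}\ge P_{k+1,k+1}$. This matrix is positive semidefinite and $|P_{1,k+1}|=B_k$. Therefore $h\ge P_{11}\ge B_k$.

To prove (4), fix $i$. Let $\sigma_1\ge\dots\ge\sigma_w$ be the singular values of $M=J-\lambda_iI$, and put $G_i=\sigma_1\cdots\sigma_k$. The $l$ eigenvalues nearest to $\lambda_i$ form some $A_j$, and for this $j$ we have $q_j(\lambda_i)=G_i$. By (3),

$$(k+1)h\ge\sum_i z_i^2\sum_jq_j(\lambda_i)\ge\min_iG_i. \tag{5}$$

Let $\mathcal I=\{1,\dots,k\}\cup\{l+1,\dots,w-1\}$. We claim that

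$$G_i^2\ge2^{(2k-7)/6}\,\sigma_1\prod_{j\in\mathcal I}b_j. \tag{6}$$

Both sides are homogeneous of degree $2k$, so assume $\sigma_k=1$. Then every product of singular values with distinct indices is at most $G_i$, and hence so is the modulus of every minor of $M$. Every product of distinct $b_j$ with $j<w$ is a triangular minor: take the columns $j$ and the rows $j+1$. Applying this to the $b_j$ that exceed $1$ gives

$$\prod_{j<w}b_j^{a_j}\le G_i\qquad(0\le a_j\le1). \tag{7}$$

Now take every third column index in $[2,k]$, starting at $2$, and every third in $[l+3,w-1]$, starting at $l+3$. This gives at least $(2k-4)/3$ columns of $M$ with disjoint supports. Their norms $n_1\ge n_2\ge\cdots$ are the singular values of a submatrix, so $n_s\le\sigma_s$ and $\sigma_1n_2n_3\cdots\le G_i$. Column $j$ has norm at least $(2b_{j-1}b_j)^{1/2}$. If $\mathcal C$ is the set of chosen columns without the longest one, then

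$$\sigma_1\,2^{|\mathcal C|/2}\prod_{j\in\mathcal C}(b_{j-1}b_j)^{1/2}\le G_i,\qquad |\mathcal C|\ge(2k-7)/3 .$$

The indices of the $b$'s here are distinct and lie in $\mathcal I$. Multiplying by (7), with exponent $1/2$ on them, $1$ on the rest of $\mathcal I$ and $0$ elsewhere, proves (6). Finally, (4) follows from (5), (6), $\sigma_1\ge\Delta/2$ and $4\cdot2^{7/6}<9$. □

These lemmas give the convergence theorem for the rule (2).

**Theorem 7.** *Let $1\le k\le l$ and $w=l+k<m$. Sweeps on an unreduced $T$ with the shifts (2) have the following properties.*

(a) $B_w'\le B_w$.

(b) $B_l'B_w'\le\theta_kB_lB_w$.

(c) *If all iterates are unreduced, then $B_l$ tends to zero.*

**Proof.** We first show

$$r_1\le B_w/B_k,\qquad r_1^2\le\theta_kB_lB_w/B_k. \tag{8}$$

If $p(T)$ is singular, then some $r_j$ vanishes, and $b_j'r_{j+1}=r_jb_j$ forces $r_1=0$. So assume it is nonsingular. Let $v=Qu_1$ and $v_j=u_j^{\mathrm T}v$. By symmetry $p(T)v=\pm r_1u_1$. Since $\pi_w=\pm pq_j$ for the chosen $j$, evaluating $u_1^{\mathrm T}\pi_w(T)v$ in two ways gives, as in [1],

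$$r_1h=B_w|v_{w+1}|. \tag{9}$$

The first bound in (8) follows from $h\ge B_k$.

Put $c=(\lambda_1+\lambda_w)/2$ and $\rho=\Delta/2$. For real $x$ with $p(x)\ne0$,

$$\frac{(x-c)^2-9\rho^2}{p(x)^2}\le\frac{(x-c)^2-\rho^2}{(2\rho)^{2l}}.$$

Indeed, $|p(x)|\le(2\rho)^l$ when $|x-c|\le\rho$, and $|p(x)|\ge(2\rho)^l$ when $|x-c|\ge3\rho$. In between, the left side is negative and the right side is positive.

Substitute $T$ for $x$ and take the quadratic form at $u_1$. The right side is nonpositive, because $\|(T-cI)u_1\|\le\|J-cI\|=\rho$. Hence $\|(T-cI)v\|\le3\rho$. The component $u_w^{\mathrm T}(T-cI)v$ is $b_wv_{w+1}$ plus a contribution from the window of modulus at most $\rho$. Thus $b_w|v_{w+1}|\le4\rho=2\Delta$. Together with $|v_{w+1}|\le1$ and (9), this gives $r_1^2\le2\Delta B_{w-1}B_w/h^2$. The second bound in (8) now follows from (4).

Lemma 5(a) gives $B_l'\le r_1$ and $B_w'\le r_1B_k$. With (8), this proves (a) and (b).

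For (c), suppose that $B_w$ has a positive limit. By (9), $B_w'/B_w\le|v_{w+1}|$, so $|v_{w+1}|\to1$. The bounded vector $p(T)u_1$ is orthogonal to $u_{w+1}$, and therefore $r_1=|u_1^{\mathrm T}p(T)v|\to0$. This contradicts $B_w'\le r_1B_k$. So $B_w\to0$. Since $B_l/B_k$ is bounded, (8) gives $B_l'\le r_1\to0$. □

## 4. Speed-up theorem

We now show that the gain in Theorem 7(b) survives deflation. By Lemma 5(a), what remains after $d$ rows split off is governed by $r_{d+1}$. The next lemma bounds this quantity once early deflation has been carried out.

**Lemma 8.** *Let $T$ be unreduced, of order greater than $w$, with $\|T\|\le1/2$ and $2l\le1/\delta$. Suppose that $b_wy_i>\delta$ and $\lambda_{i+1}-\lambda_i>\delta$ for all $i$. Then the sweep (2) satisfies*

$$r_{d+1}^2\le\delta^{-87d}\,\theta_kB_lB_w/B_k\qquad(0\le d\le l/2).$$

**Proof.** The case $d=0$ is (8), so let $d\ge1$. Let $j$ be the index chosen in (2). Put $A=A_j$ and $\nu_i=z_i^2q_j(\lambda_i)$, so that $\sum_{i\in A}\nu_i=h$. The main step is to show that

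$$\nu_i\ge\delta^{39d}h\quad\text{for at least } d+1 \text{ indices } i\in A. \tag{10}$$

For $i\in A$ define

$$\tau_i^+=\frac{\lambda_i-\lambda_{j+1}}{\lambda_{j+l+1}-\lambda_i},\qquad \tau_i^-=\frac{\lambda_{j+l}-\lambda_i}{\lambda_i-\lambda_j},$$

with $\tau_i^+=0$ if $j=k$ and $\tau_i^-=0$ if $j=0$. Apart from these cases, $\tau_i^\pm=q_{j\pm1}(\lambda_i)/q_j(\lambda_i)$. The maximality of $h_j$ therefore gives $\sum_i\nu_i\tau_i^\pm\le h$. By Markov's inequality, the indices with $\tau_i^++\tau_i^-\le4$ carry weight at least $h/2$. So there is $c\in A$ with

$$\tau_c^\pm\le4,\qquad \nu_c\ge h/(2l)\ge\delta h .$$

Let $\mu_r=2$ for $r\in A$ and $\mu_r=1$ otherwise. By (3),

$$\nu_i=B_{w-1}^2\,y_i^{-2}\prod_{r\ne i}|\lambda_i-\lambda_r|^{-\mu_r}\qquad(i\in A). \tag{11}$$

Let $W=\{r:1\le r\le w,\ |r-c|\le d\}$ and

$$\varphi(x)=2\ln B_{w-1}-\sum_{r\notin W}\mu_r\ln|x-\lambda_r| .$$

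This function is convex on the interval spanned by the $\lambda_r$ with $r\in W$. All $y_i$ and all distances in (11) lie in $[\delta,1]$. Hence

$$0\le\ln\nu_i-\varphi(\lambda_i)\le(4d+2)L\le 6dL\qquad(i\in A\cap W).$$

In particular $\varphi(\lambda_c)\ge\ln h-7dL$.

If $\varphi'(\lambda_c)=0$, then $\lambda_c$ minimizes $\varphi$, and (10) holds on $A\cap W$, which has at least $d+1$ elements. Otherwise, by reflecting the real line, we may assume $\varphi'(\lambda_c)>0$. If $c+d\in A$, then (10) holds for $c,\dots,c+d$.

It remains to treat $c+d>j+l$. Since $2d\le l$, the indices $c-d,\dots,c$ belong to $A$. Since $\varphi'(\lambda_c)>0$, some index lies to the right of $W$. Thus $j<k$, and $e=j+l+1$ belongs to $W$. Apply (11) to the set $A_{j+1}$ at the index $e$. Among the exponents with $r\ne e$, only $\mu_{j+1}$ changes, from $2$ to $1$. Therefore

$$\ln h\ge\ln\bigl(z_e^2q_{j+1}(\lambda_e)\bigr)\ge\varphi(\lambda_e)-L,$$

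and $0\le\varphi(\lambda_e)-\varphi(\lambda_c)\le8dL$. For $c-d\le i\le c$, convexity now gives

$$\varphi(\lambda_i)\ge\varphi(\lambda_c)-\tau_c^+\bigl(\varphi(\lambda_e)-\varphi(\lambda_c)\bigr)\ge\ln h-39dL .$$

This proves (10).

Let $f$ be the monic orthogonal polynomial of degree $d$ for the weights $\nu_i$, and put $\eta=\sum_i\nu_if(\lambda_i)^2$. The divided difference of $f$ on $d+1$ nodes from (10) equals $1$. So at one of these nodes $|f|\ge\delta^d/(d+1)\ge\delta^{2d}$, and $\eta\ge\delta^{43d}h$.

Take $a=q_j(T)f(T)u_1$. By (3) and $u_i=\pi_{i-1}(T)u_1/B_{i-1}$, the last $d$ components of $a$ vanish, and $u_{d+1}^{\mathrm T}a=\eta/B_d\ge\eta$. The zeros of $f$ lie in $[-1/2,1/2]$, so

$$\|p(T)a\|=B_w\|f(T)u_{w+1}\|\le B_w .$$

Lemma 5(b) gives $r_{d+1}\le\delta^{-43d}B_w/h$. Squaring, and using (4) and $b_w/(2\Delta)\le1/\delta$, completes the proof. □

Early deflation itself changes the products $B_i$ only slightly. Tildes refer to $\tilde T$.

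**Lemma 9.** *Suppose that step 1 of Algorithm A removes $t<w$ eigenvalues from a large block of order $n$. Then*

$$\delta^{3t}\le\tilde B_i/B_i\le\delta^{-3t}\qquad(0\le i<n-t).$$

**Proof.** Give each node $\lambda_i$ the square of its spike entry as weight. The least weighted $2$-norm of a monic polynomial of degree $s<w$ is $N_s=b_wb_{w-1}\cdots b_{w-s}$. Define $\tilde N_s$ in the same way for the window of $\tilde T$ of order $\tilde w=w-t$.

Step 1 deletes $t$ nodes and multiplies each surviving weight by a factor in $[1,2^t]$. Hence

$$N_{s+t}\le\tilde N_s\le2^{t/2}N_s\qquad(0\le s<\tilde w).$$

For the left inequality, multiply the minimizer for $\tilde N_s$ by the monic polynomial that vanishes at the deleted nodes; this factor has modulus at most $1$ at every node. Since $\delta<b_j\le1$, it follows that $\tilde N_s/N_s\in[\delta^t,\delta^{-t}]$.

Put $N_{-1}=\tilde N_{-1}=1$. Then $\tilde B_i=\tilde N_{\tilde w-1}/\tilde N_{\tilde w-1-i}$ for $i\le\tilde w$, and $\tilde B_i=\tilde N_{\tilde w-1}B_{i+t}/B_w$ for $i>\tilde w$. With $N$ in place of $\tilde N$, both expressions equal $B_{i+t}/B_t$. The ratio of this number to $B_i$ also lies in $[\delta^t,\delta^{-t}]$. □

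Blocks may split anywhere, and we account for this as follows. Suppose that each large block $H$ is assigned a number $\Phi(H)\in[\delta^{2w},1]$. For a constant $C\ge10$, define the *energy* of a large block of order $n$ by

$$E(H)=\ln\Phi(H)+2wL+CL(n-w/2). \tag{12}$$

The total energy of all large blocks lies in $[0,CmL]$.

**Lemma 10.** *Let $0<g\le wL$, and consider one iteration on a large block $H$. The total energy falls by at least $g$ in each of the following cases.*

(a) *The number of large blocks produced is not one.*

(b) *One large block $H_+$ is produced, with $d$ rows of the transformed $H$ below it, and*

$$\Phi(H_+)\le e^{-g}\delta^{-Cd}\Phi(H). \tag{13}$$

*Moreover, (13) always holds if $d\ge3w/C$.*

**Proof.** If no large block is produced, the decrease is $E(H)\ge CLw/2$. If $s\ge2$ are produced, it is at least $CL(s-1)w/2-2swL\ge wL$. Case (b) follows from (12), since $H_+$ has order at most $n-d$. Finally, $\Phi(H_+)/\Phi(H)\le\delta^{-2w}\le e^{-g}\delta^{-3w}$. □

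We can now prove the main result for symmetric matrices.

**Theorem 11.** *Let $64\le k\le l$ and $0<\varepsilon\le1/m$. On every real symmetric tridiagonal matrix of order $m$, Algorithm A terminates, with relative backward error at most $m\varepsilon$, after at most*

$$1056\,\frac mk\,\log_2\frac4\varepsilon$$

*iterations. Each iteration uses one window eigenproblem and at most one sweep.*

**Proof.** Take $\Phi=B_lB_w$, $C=88$ and $g=(k/12)\ln2$. The stated bound is $CmL/g$, so it suffices to show that every iteration lowers the energy by $g$.

By Lemma 10 we may assume that exactly one large block $T_+$ is produced, with $t+d\le l/2$ rows below it. Here $t$ rows come from step 1 and $d$ further rows come from $\tilde T$.

Suppose $t<k$. Apply Lemma 5(a) to $\tilde T$ with $K=l$ and $K=w-t$, and bound the remaining factors of $\Phi(T_+)$ by $1$. Lemma 8 applies to $\tilde T$ with $k-t$ in place of $k$, and we get

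$$\Phi(T_+)\le r_{d+1}^2\frac{\tilde B_{d+k-t}}{\tilde B_d}\le\delta^{-87d}\,\theta_{k-t}\frac{\tilde B_l\tilde B_{w-t}}{\tilde B_d}.$$

Lemma 9 gives $\tilde B_l\le\delta^{-3t}B_l$, $\tilde B_{w-t}\le\delta^{-4t}B_w$ and $\tilde B_d\ge\delta^{d+3t}$. Also $\theta_{k-t}\le2^{t/3}\theta_k\le\delta^{-t}e^{-g}$. Therefore

$$\Phi(T_+)\le e^{-g}\delta^{-88d-11t}\Phi(T).$$

Suppose $t\ge k$. Then there is no sweep, and $g\le tL$. By Lemma 9,

$$\Phi(T_+)=\frac{\tilde B_{d+l}\tilde B_{d+w}}{\tilde B_d^2}\le\delta^{-2d-12t}\Phi(T)\le e^{-g}\delta^{-2d-13t}\Phi(T).$$

In both cases (13) holds with $t+d$ in place of $d$. □

With a window of order $2l$, or more generally with $k\ge 64$ proportional to $l$, the bound is $O((m/l)\log(1/\varepsilon))$. It does not depend on the eigenvalue gaps. A tridiagonal sweep takes $O(m)$ parallel steps on $l$ processors, so all the sweeps together take $O((m^2/l)\log(1/\varepsilon))$ parallel steps.

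## 5. Nonsymmetric matrices

For Hessenberg matrices, window eigenvalues alone cannot suffice. On the cyclic shift matrix they all vanish, and a sweep with zero shifts makes no progress. From [4] we borrow trial sweeps and repeated exceptional shifts at the scale $B_l^{1/l}$. We combine them with a random selection of window eigenvalues, whose purpose is to make the gain survive deflation. Early deflation is not needed in this section.

Let $w=l$, $\Phi=B_l$, $c_0=3\cdot10^{-7}$ and $C=6000/c_0$.

**Algorithm B** (one iteration on a large block $H$). Let $\lambda_1,\dots,\lambda_l$ be the eigenvalues of the window, and put $\psi=B_l^{1/l}$. Choose one of the following with probability $1/2$ each.

- *Type I.* Cover $\mathbb C$ by a square grid of side $\psi/2$ with a uniformly random translation. Mark each cell independently with probability $1/168$. Write the list of all $\lambda_i$ in marked cells seven times, and append $\lambda_1,\dots,\lambda_l$. The first $l$ entries are the shifts.
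- *Type II.* Let $c$ have as its real and imaginary parts the medians of the $\operatorname{Re}\lambda_i$ and of the $\operatorname{Im}\lambda_i$. Draw $s$ uniformly from the disc $|s-c|\le600\psi$, and use it $l$ times.

Perform the sweep and deflate. Keep the result if the total energy (12) has fallen by at least $l/12$; otherwise return to $H$.

We first study the shift polynomial at one point $x\in\mathbb C$. With $\ln_+=\max(\ln,0)$, put

$$Y(x)=\ln\frac{\psi^l}{|p(x)|},\qquad N(x)=\sum_{i:\,|x-\lambda_i|\le\psi/8}\ln\frac{\psi}{|x-\lambda_i|},\qquad F(x)=\sum_i\ln_+\frac{|x-\lambda_i|}{\psi}.$$

The value $+\infty$ is allowed for $Y$ and $N$.

**Lemma 12.** *Suppose that $|\pi_l(x)|\le e^{\xi}\psi^l$. Then the following hold at $x$.*

(a) *$F\le N+l\ln8+\xi$, and always $Y\ge-8(F+l)$.*

(b) *If $\xi\le(l+N)/12$, then $Y\ge(l+N)/6$ with probability at least $c_0$.*

**Proof.** The bound on $F$ is trivial if $N=\infty$. Otherwise it follows from $\ln(|\pi_l(x)|/\psi^l)\ge F-N-l\ln8$.

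Type I uses each $\lambda_i$ at most eight times, so $Y\ge-8F$. For Type II, note that more than half of the $\lambda_i$ lie within $\psi e^{2F/l}$ of $x$. Hence

$$|x-c|\le\sqrt2\,\psi e^{2F/l}. \tag{14}$$

So $|x-s|\le602\psi e^{2F/l}$ and $Y\ge-2F-7l$. This proves (a).

For (b), suppose first that $N\ge l/2$. Then $\xi\le N/4$ and $F\le6N$. Consider Type I. The disc of radius $\psi/8$ about $x$ lies in one cell with probability $1/4$, and this cell is marked with probability $1/168$. Its points contribute nothing to $F$. By Markov's inequality, with conditional probability at least $1/2$ the points of the other marked cells contribute at most $F/84\le N/14$ to $F$.

Assume these events. If all seven copies of the list are used, then $Y\ge7N-N/2-F\ge N/2$. Otherwise only listed points are used, each at least once, and $Y\ge N-N/2$. (If $N=\infty$, then $p(x)=0$.) Thus $Y\ge N/2\ge(l+N)/6$ with probability at least $1/2688$.

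Suppose next that $N<l/2$. Then $\xi\le l/8$ and $F\le3l$, and (14) gives $|x-c|\le571\psi$. With probability $\frac12\cdot1200^{-2}>c_0$, Type II is chosen and $|x-s|\le\psi/2$. In that case $Y\ge l\ln2\ge(l+N)/6$. □

The next lemma takes the place of Lemma 8. It uses weighted Fekete points in the spectrum. Put

$$\xi_D=\ln(m^2\kappa)+(D-1)L .$$

**Lemma 13.** *Let a large block $H$ have simple eigenvalues with spectral projectors of norm at most $\kappa$. For each $1\le D\le l$ there is a set $X_D$ of $D$ eigenvalues, independent of the shifts, with the following properties.*

(a) *$|\pi_l(x)|\le e^{\xi_D}\psi^l$ for all $x\in X_D$.*

(b) *If $d+1$ points of $X_D$ satisfy $Y\ge y$, then $r_{d+1}\le e^{\xi_D-y}B_l$.*

**Proof.** For an eigenvalue $x$, let $P_x$ be its projector and $v_x$ its right eigenvector with last component $1$. This normalization is possible because $H$ is unreduced. Put $z_x=\|u_1^{\mathrm T}P_x\|$. Then $z_x\|v_x\|=\|P_x\|\in[1,\kappa]$. For monic $f$ of degree $D-1$,

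$$\delta^{D-1}\le B_{D-1}\le\|u_1^{\mathrm T}f(H)\|\le m\max_xz_x|f(x)| .$$

Choose $X_D$ to maximize the product of its weights $z_x$ and its pairwise distances. For $x\in X_D$, let $f$ have the other points of $X_D$ as zeros. By the choice of $X_D$, the maximum above is then attained at $x$. As all distances are at most $1$, we obtain

$$\|v_x\|\prod_{x'\in S\setminus\{x\}}|x-x'|^{-1}\le m\kappa\delta^{1-D}\qquad(x\in S\subset X_D). \tag{15}$$

Since $|\pi_l(x)|=|u_1^{\mathrm T}\pi_l(H)v_x|\le B_l\|v_x\|$, the case $S=\{x\}$ proves (a).

For (b), let $S$ consist of the $d+1$ points, and put

$$a=\sum_{x\in S}v_x\prod_{x'\in S\setminus\{x\}}(x-x')^{-1}.$$

Then $u_1^{\mathrm T}H^ja$ is the divided difference of $x^j$ on $S$. It is $0$ for $j<d$ and $1$ for $j=d$. Hence the last $d$ components of $a$ vanish, and $|u_{d+1}^{\mathrm T}a|=1/B_d\ge1$. By (15),

$$\|p(H)a\|\le(d+1)m\kappa\delta^{1-D}e^{-y}B_l .$$

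Now apply Lemma 5(b). □

**Theorem 14.** *Let $H$ be a complex Hessenberg matrix of order $m$, and let $0<\varepsilon\le1/m$. Suppose that every matrix within distance $m\varepsilon\|H\|$ of $H$ has simple eigenvalues with spectral projectors of norm at most $\kappa$. Let $l\ge24\ln(m^2\kappa)$. Then Algorithm B almost surely computes a Schur form with relative backward error at most $m\varepsilon$. The expected number of sweeps, rejected ones included, is at most*

$$\frac{24C}{c_0}\,\frac ml\,\ln\frac4\varepsilon .$$

**Proof.** The current matrix is always block triangular and unitarily similar to a matrix covered by the hypothesis. The projectors of a diagonal block are submatrices of projectors of the whole matrix. So Lemma 13 applies to every large block. At most $12CmL/l$ sweeps can be accepted, and it suffices to show that each trial is accepted with conditional probability at least $c_0/2$.

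Fix a large block $H$, and let $M_D$ be a median of $N$ on $X_D$. Let $D$ be the largest power of two such that

$$D\le l,\qquad l+M_D\ge12\xi_D. \tag{16}$$

The value $D=1$ qualifies. At least $D/2$ points of $X_D$ have $N\ge M_D$. By Lemmas 12(b) and 13(a), each of them satisfies

$$Y\ge(l+M_D)/6\ge\xi_D+l/12 \tag{17}$$

with probability at least $c_0$. The fraction of these points that satisfy (17) lies in $[0,1]$ and has mean at least $c_0$. So with probability at least $c_0/2$, at least $c_0D/4$ points satisfy (17). We show that the trial is then accepted.

By Lemma 10 with $g=l/12$, we may assume that one large block $H_+$ is produced, with $d$ rows below it, and we must verify (13). Lemma 5(a) gives $\Phi(H_+)\le r_{d+1}$.

If $d<c_0D/4$, then at least $d+1$ points satisfy (17). Lemma 13(b) gives $r_{d+1}\le e^{-l/12}B_l$, as required.

If $d\ge c_0D/4$, let $D'$ be the least power of two with $D'\ge\max(2D,2d+2)$. Since $d\ge1$, we have $D'\le8d/c_0$. If $D'>l$, then $d\ge3l/C$ and (13) is automatic. Otherwise $D'$ violates the second condition in (16), so

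$$l+M_{D'}<12\xi_{D'}\le l/2+12D'L .$$

Consequently $l\le24D'L$, $M_{D'}\le12D'L$ and $\xi_{D'}\le2D'L$. At least $D'/2\ge d+1$ points of $X_{D'}$ have $N\le M_{D'}$. At these points Lemma 12(a) gives $F\le64D'L$ and $Y\ge-704D'L$. By Lemma 13(b),

$$r_{d+1}\le\delta^{-706D'}B_l\le e^{-l/12}\delta^{-708D'}B_l\le e^{-l/12}\delta^{-Cd}B_l .$$

This is (13). □

The hypothesis was used only to bound the projectors of the large blocks. For Hermitian input with symmetric deflation these have norm $1$. So in that case the conclusion holds for $l\ge48\ln m$, with no assumption on the spectrum.

As in [4,5], a small random perturbation brings any matrix within the scope of the theorem.

**Corollary 15.** *Let $A\in\mathbb C^{m\times m}$ with $\|A\|\le1$, let $0<\gamma<1/2$, and let $l\ge24\ln(2m^4/\gamma)$. Let $Z$ have independent centered complex Gaussian entries of variance $1/m$. Apply Algorithm B to a Hessenberg form of $A+\gamma Z$, with $\varepsilon=\gamma^5/(12m^8)$. With probability $1-O(1/m)$ over $Z$, it yields a Schur form of a matrix within $5\gamma$ of $A$ in an expected $O((m/l)\log(m/\gamma))$ sweeps.*

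**Proof.** By [3, Theorem 1.4], the following hold with probability $1-O(1/m)$: $\|Z\|\le4$, and $A+\gamma Z$ has eigenvector condition number $\kappa_V\le m^2/\gamma$ and minimum eigenvalue gap $\Gamma\ge\gamma^4/m^5$. Then $m\varepsilon\|A+\gamma Z\|\le\Gamma/(4\kappa_V)$.

Under perturbations of this size, the resolvent stays bounded by $4\kappa_V/\Gamma$ on the circles of radius $\Gamma/2$ about the eigenvalues. Each circle therefore keeps one eigenvalue, whose projector has norm at most $2\kappa_V$. Apply Theorem 14 with $\kappa=2m^2/\gamma$. □

## 6. A lower bound

Finally, we show that the factor $m/l$ is necessary, even if exact eigenvalues are available as shifts.

**Theorem 16.** *Let $m$ be even, $\varepsilon\le1/(10m^3)$ and $l\le w$. Let $T$ have zero diagonal and unit off-diagonal entries. Consider any algorithm whose iterations consist of at most one sweep with $l$ arbitrary shifts, at most one unitary similarity on a window of order at most $w$, and deflations. Diagonal blocks of order at most $w$ are triangularized at the end. If the algorithm reaches triangular form with backward error at most $m\varepsilon\|T\|$, then it uses at least $m/(16w)-1$ iterations.*

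**Proof.** Let $U$ be the accumulated unitary matrix. Then $U^*(T+\mathcal E)U$ is triangular for some $\mathcal E$ with $\|\mathcal E\|\le2m\varepsilon$. Since $U^*TU$ is Hermitian, each column of $U$ is an approximate eigenvector of $T$ with residual at most $4m\varepsilon$.

The eigenvalues $2\cos(j\pi/(m+1))$ of $T$ are at least $12/(m+1)^2$ apart. So each column of $U$ has a component of norm at most $0.15$ orthogonal to some eigenvector. Every eigenvector has half of its squared norm in the last $m/2$ coordinates. Hence the lower half of each column has norm at least $1/2$. The lower left block $U_{21}$ of order $m/2$ thus has squared Frobenius norm at least $m/8$. As $\|U_{21}\|\le1$, its rank is at least $m/8$.

The rank of this block is subadditive under products, because $(UV)_{21}=U_{21}V_{11}+U_{22}V_{21}$. A sweep contributes at most $l$, since $Q$ has lower bandwidth $l$. A window transformation contributes at most $w$, and so does the final triangularization. If there are $s$ iterations, then $m/8\le2ws+w$. □

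Thus, for windows of order proportional to $l$ and under the stated assumptions, Theorem 11 with $k$ proportional to $l$ and Theorem 14 are optimal up to the factor $\log(1/\varepsilon)$. We do not know how far that factor can be reduced, or whether the dependence on $k$ in Theorem 11 is sharp when $k$ is much smaller than $l$.

## References

[1] K. Aishima, T. Matsuo, K. Murota, M. Sugihara, A Wilkinson-like multishift QR algorithm for symmetric eigenvalue problems and its global convergence, Journal of Computational and Applied Mathematics 236 (2012) 3556–3560.

[2] Z. Bai, J. Demmel, On a block implementation of Hessenberg multishift QR iteration, International Journal of High Speed Computing 1 (1989) 97–112.

[3] J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, arXiv:1912.08805.

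[4] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR I: exact arithmetic, arXiv:2111.07976.

[5] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR II: numerical stability, arXiv:2205.06810.

[6] K. Braman, R. Byers, R. Mathias, The multishift QR algorithm. Part II: aggressive early deflation, SIAM Journal on Matrix Analysis and Applications 23 (2002) 948–973.

[7] T.J. Dekker, J.F. Traub, The shifted QR algorithm for Hermitian matrices, Linear Algebra and its Applications 4 (1971) 137–154.

[8] J.J. Dongarra, D.C. Sorensen, A fully parallel algorithm for the symmetric eigenvalue problem, SIAM Journal on Scientific and Statistical Computing 8 (1987) s139–s154.

[9] W. Hoffmann, B.N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, SIAM Journal on Numerical Analysis 15 (1978) 929–937.

[10] E.-X. Jiang, A note on the double-shift QL algorithm, Linear Algebra and its Applications 171 (1992) 121–132.

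[11] L. Kaufman, A parallel QR algorithm for the symmetric tridiagonal eigenvalue problem, Journal of Parallel and Distributed Computing 23 (1994) 429–434.

[12] D. Kressner, The effect of aggressive early deflation on the convergence of the QR algorithm, SIAM Journal on Matrix Analysis and Applications 30 (2008) 805–821.

[13] R.A. van de Geijn, Deferred shifting schemes for parallel QR methods, SIAM Journal on Matrix Analysis and Applications 14 (1993) 180–194.

[14] D.S. Watkins, The Matrix Eigenvalue Problem: GR and Krylov Subspace Methods, SIAM, Philadelphia, 2007.

[15] J.H. Wilkinson, Global convergence of tridiagonal QR algorithm with origin shifts, Linear Algebra and its Applications 1 (1968) 409–420.
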